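\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Tmix}{T_{\operatorname{mix}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\allowdisplaybreaks

\begin{document}
\title{On Subexponential Gibbs Decoding of Reed--Muller Codes at Capacity}
\author{Claude}
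\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs decoder samples the posterior of a linear code by resampling one message bit at a time. Xia, Kwan, and Wang proved that its worst-case mixing time is superpolynomial for Reed--Muller (RM) codes with the monomial generator matrix. We ask how far such lower bounds can be strengthened on a fixed binary symmetric channel, and find that the answer depends on the generator matrix. With the monomial matrix, any constant rate and a uniformly random start, the decoder misses the transmitted codeword for $e^{\Omega(n)}$ steps with probability at least $1/4-o(1)$, whatever sequence is received. With an explicit matrix of minimum-weight rows, it mixes in $e^{o(n)}$ steps with high probability over the noise, provided the rate tends to capacity. Consequently, there are RM codes with rates tending to capacity whose Gibbs decoder has vanishing block error after $e^{o(n)}$ steps from any start. The same decoder serves their RM subcodes, which cover all rates below capacity.
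\end{abstract}

\section{Introduction}

Reed--Muller (RM) codes \cite{Muller,Reed} are now known to achieve capacity under Maximum a Posteriori (MAP) decoding. Kudekar et al.\ proved this for the binary erasure channel (BEC) \cite{Kudekar}. For binary memoryless symmetric (BMS) channels, including the binary symmetric channel (BSC), Reeves and Pfister settled the bit error \cite{RP} and Abbe and Sandon the block error \cite{AS}. Pfister has since given a shorter proof with an explicit error bound \cite{Pfister}. The computational question is still open. No polynomial-time decoder is known at constant rate, although tensor products of RM codes do admit one \cite{ASS}. Exhaustive search can be beaten: the trellis width of an RM code of length $n$ is $O(n/\sqrt{\log n})$ (see \cite{KT}), so dynamic programming performs MAP decoding in time $e^{o(n)}$.

\subsection{Decoding with Markov Chains}
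A decoder need not maximize the posterior. Drawing a sample from it at most doubles the error probability \cite[Theorem~7]{LCV}. This motivates Markov Chain Monte Carlo (MCMC) decoders, which go back to Neal \cite{Neal} and were developed on the message space by Huang and Kim \cite{HK}. The simplest is the Gibbs decoder, which repeatedly resamples a random message bit given the others. A related chain, due to Jain, Rameshwar, and Kashyap \cite{JRK}, adds random minimum-weight codewords.

The work closest to ours is that of Xia, Kwan, and Wang \cite{XKW}. For constant-rate RM codes with the monomial generator matrix, they construct a received sequence on which the Gibbs decoder has mixing time at least $\exp(n^{1/2-o(1)})$. They leave open the complexity on random channel outputs and the complexity of other MCMC decoders. Their argument also uses a particular starting state, so it does not show that a randomly initialized decoder fails. We know of no earlier subexponential upper bound for either chain at constant rate and constant noise.

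\subsection{Main Contribution}
Changing the generator matrix leaves the code and the posterior intact, but it changes the moves of the chain. We show that, at capacity, this choice decides whether Gibbs decoding takes exponential time.

Our main result is an upper bound for a \emph{nested} generator matrix. On a random BSC output, the exponent of its mixing time is at most proportional to the gap to capacity, up to a vanishing term (Theorem~\ref{thm:main}). Hence Gibbs decoding achieves capacity in $e^{o(n)}$ steps (Corollary~\ref{cor}). When the noise is sufficiently far above the decoding threshold, a subexponential bound holds for every received sequence (Theorem~\ref{thm:worst}).

For the monomial matrix we prove the opposite. At any constant rate and on every received sequence, a decoder started at a uniformly random message is wrong with probability at least $1/4-o(1)$ for exponentially many steps (Theorem~\ref{thm:cold}).

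\section{Preliminaries}

\subsection{RM Codes and Two Generator Matrices}
The code $\C=\RM(r,m)$ consists of the evaluation vectors $\x=(\x(\z))_{\z\in\F_2^m}$ of the polynomials in $\F_2[z_1,\dots,z_m]$ of degree at most $r$. It has length $n=2^m$, dimension $k=\binom{m}{\le r}$ and minimum distance $2^{m-r}$. Its dual is $\RM(m-r-1,m)$. We write $H$ for the binary entropy function and $\Phi$ for the standard normal distribution function. If $k/n\to R\in(0,1)$, the central limit theorem gives
\begin{equation}\label{eq:clt}
(2r-m)/\sqrt m\to\Phi^{-1}(R).
\end{equation}
All limits are as $m\to\infty$. Implied constants may depend on $R$ and on the crossover probability $p$.

The rows of the \emph{monomial matrix} are the monomials $\prod_{i\in A}z_i$ with $|A|\le r$. The \emph{nested matrix} $N_{r,m}$ comes from iterating Forney's squaring construction \cite{Forney}. Let $N_{0,m}$ be the all-one row, and for $0<r\le m$ put
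$$
N_{r,m}=\begin{bmatrix}N_{r-1,m-1}&0\\0&N_{r-1,m-1}\\M&M\end{bmatrix}.
$$
Here the two halves correspond to the two values of $z_1$, and the rows of $M$ are the monomials of degree exactly $r$ in $z_2,\dots,z_m$. A word lies in $\RM(r,m)$ exactly when its halves lie in $\RM(r,m-1)$ and have the same degree-$r$ part. By induction, the rows of $N_{r,m}$ form a basis of $\C$, and each has weight $2^{m-r}$.

Unrolling the recursion $j\le\min\{r,m/2\}$ times exposes $2^j$ copies of $N_{r-j,m-j}$ on disjoint blocks of length $\ell=n2^{-j}$. We call these rows \emph{inner} and denote their span by $\C_j$. The remaining rows are \emph{outer}. Since $\binom ab\le2^a/\sqrt a$, the number of outer rows is
\begin{equation}\label{eq:outer}
s=\sum_{i=0}^{j-1}2^i\binom{m-i-1}{r-i}\le\frac{jn}{\sqrt m}.
\end{equation}

We use two known results. The first is a consequence of the explicit bound in \cite[Theorem~1.1]{Pfister}.

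\begin{theorem}[\cite{Pfister}]\label{thm:cap}
There is an absolute constant $K>0$ such that, for all large $m$, the MAP block error probability of $\RM(r,m)$ is at most $n^{-2}$ on every BMS channel with capacity at least $k/n+\gamma_m$, where $\gamma_m=K(\log m)/\sqrt m$.
\end{theorem}

\begin{theorem}[Samorodnitsky's inequality \cite{HSS}]\label{thm:sam}
Let $\mathbf X$ be uniform on a binary linear code $\mathcal A$, and let $\mathbf Y$ be the result of sending it through a BEC with erasure probability $\lambda$. Then
$$
\log_2\sum_{\mathbf a\in\mathcal A}(2^\lambda-1)^{\wt(\mathbf a)}\le H(\mathbf X\mid\mathbf Y).
$$
\end{theorem}

\subsection{Markov Chains and Mixing Time}
Let $P$ be an irreducible chain that is reversible with respect to $\mu$. Its mixing time $\Tmix(\epsilon)$ is the least $t$ such that the law at time $t$ is within total variation distance $\epsilon$ of $\mu$, from every start. Its Dirichlet form is
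$$
\mathcal E(f)=\sum_{\{x,x'\}}\mu(x)P(x\to x')\,(f(x)-f(x'))^2 .
$$

\begin{theorem}[{\cite[Chapters 12 and 13]{LP}}]\label{thm:gap}
Suppose that the eigenvalues of $P$ are nonnegative and that $\Var_\mu f\le\Lambda\,\mathcal E(f)$ for all $f$. Then $\Tmix(\epsilon)\le\lceil\Lambda\ln(1/(\epsilon\min\mu))\rceil$.
\end{theorem}

We also need a standard perturbation bound. If a distribution $\pi$ on a hypercube satisfies $\max\pi\le\kappa\min\pi$, then
\begin{equation}\label{eq:cube}
\Var_\pi f\le\kappa\sum_{\{u,v\}}\min\{\pi(u),\pi(v)\}\,(f(u)-f(v))^2,
\end{equation}
where the sum is over edges. Indeed, let $\bar f$ be the unweighted mean of $f$. Then $\Var_\pi f\le\max\pi\cdot\sum_u(f(u)-\bar f)^2$. The last sum is at most $\frac12\sum_{\{u,v\}}(f(u)-f(v))^2$, since the Laplacian of the hypercube has spectral gap $2$.

\subsection{Gibbs Decoding}
Fix $p\in(0,\frac12)$ and put $\beta=\ln\frac{1-p}{p}$. Given the output $\y$ of $\mathrm{BSC}(p)$, the posterior on $\C$ under a uniform prior is
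$$
\mu(\x)\propto e^{-\beta d_H(\x,\y)}.
$$
We identify messages with codewords through the generator matrix, so that flipping a message bit adds a row $\g$. The Gibbs decoder moves according to
$$
P(\x\to\x+\g)=\frac1k\cdot\frac{\mu(\x+\g)}{\mu(\x)+\mu(\x+\g)}
$$
and otherwise stays in place. This chain is irreducible and reversible. It is an average of orthogonal projections in $L^2(\mu)$, so its eigenvalues are nonnegative.

For a positive function $w$ on $\C$ and a row $\g$, define
$$
\D^w_\g(f)=\sum_{\{\x,\x'\}:\,\x+\x'=\g}\!\!\min\{w(\x),w(\x')\}\,(f(\x)-f(\x'))^2 .
$$
Write $\D(f)=\sum_\g\D^\mu_\g(f)$. The inequalities $\frac12\min\{a,b\}\le\frac{ab}{a+b}\le\min\{a,b\}$ give
\begin{equation}\label{eq:dir}
\D(f)/(2k)\le\mathcal E(f)\le\D(f)/k .
\end{equation}

\section{Main Results}
In the three theorems below, $p\in(0,\frac12)$ is fixed and $\RM(r,m)$ runs through a sequence with $k/n\to R\in(0,1)$. Put
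$$
\eta_m=(\log m)^{1/2}m^{-1/4},
$$
and define $\delta_m\in(0,\frac12)$ by $k/n=1-H(\delta_m)$. Thus $\delta_m$ is the Shannon limit for the noise level.

\begin{theorem}\label{thm:main}
Send any codeword through $\mathrm{BSC}(p)$. With probability $1-o(1)$ over the noise, the Gibbs decoder with the nested matrix satisfies
$$
\ln\Tmix(1/n)\le2\beta\max\{\delta_m-p,0\}\,n+O(\eta_mn).
$$
In particular, $\Tmix(1/n)=e^{o(n)}$ if $R\ge1-H(p)$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $p\in(0,\frac12)$, and let $r^*$ be the largest order whose rate is at most $1-H(p)-\gamma_m$. The rate of $\RM(r^*,m)$ tends to $1-H(p)$. For some $T=\exp(O(\eta_mn))$, the Gibbs decoder with matrix $N_{r^*,m}$, run for $T$ steps from any start, outputs the transmitted codeword with probability $1-o(1)$. This holds for every transmitted codeword, so the same decoder decodes every $\RM(r,m)$ with $r\le r^*$.
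\end{corollary}

\begin{theorem}\label{thm:worst}
Suppose that $R>R_p:=1+\log_2(1-p)$, and let $\Delta=\Phi^{-1}(R)-\Phi^{-1}(R_p)$. With the nested matrix,
$$
\max_{\y\in\F_2^n}\ \ln\Tmix(1/n)\le n\,2^{-(\Delta-o(1))\sqrt m}.
$$
\end{theorem}

\begin{theorem}\label{thm:cold}
Fix $\epsilon\in(0,1)$, and let $\Gamma=(4p(1-p))^{-1/2}>1$. Take any $\y\in\F_2^n$ and any $\x^*\in\C$. Run the Gibbs decoder on $\y$ with the monomial matrix, starting from a uniformly random message. With probability at least $1/4-o(1)$, it does not visit $\x^*$ during the first $\Gamma^{(1-\epsilon)k}$ steps. The $o(1)$ term is uniform in $\y$ and $\x^*$.
\end{theorem}

\begin{remark}
Suppose that $\x^*$ is uniform on $\C$ and is transmitted. Then Theorem~\ref{thm:cold} also covers any fixed start, such as the all-zero message: condition on the noise and translate the chain by $\x^*$. So the codes of Corollary~\ref{cor} need $e^{\Omega(n)}$ steps to reach vanishing block error with one generator matrix, and only $e^{o(n)}$ steps with another.
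\end{remark}

\begin{remark}
The upper bounds also hold for the lazy Metropolis decoder that proposes a uniformly random minimum-weight codeword. This is the adaptation of \cite{JRK} suggested in \cite{XKW}. Its proposals are indicators of affine subspaces, so there are at most $2^{m(m+1)}$ of them, and they include the rows of $N_{r,m}$. Its Dirichlet form is therefore at least $2^{-m(m+1)-1}\D(f)$. Using this in place of \eqref{eq:dir} adds only $O(m^2)$ to our bounds on $\ln\Tmix$.
\end{remark}

\begin{remark}
Since $R_p>1-H(p)$, Theorem~\ref{thm:worst} concerns sampling rather than reliable decoding. It is relevant to annealing. For fixed $\alpha\in(0,1]$, the distribution proportional to $\mu^\alpha$ is the posterior for a crossover probability $p_\alpha$, and $R_{p_\alpha}\to0$ as $\alpha\to0$. Theorems~\ref{thm:worst} and~\ref{thm:cold} hold for every $\y$, so they apply to this distribution with $p_\alpha$ in place of $p$.
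\end{remark}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:worst}}
The proof has two steps. Both concern the quantity
$$
\kappa_j(\y)=\frac{\max_U\mu(U)}{\min_U\mu(U)},
$$
where $U$ ranges over the $2^s$ cosets of $\C_j$ in $\C$.

The first step, Lemma~\ref{lem:mix}, bounds the mixing time in terms of $\kappa_j$. Inside a coset, the posterior is a product over short blocks. Adding an outer row changes few coordinates. The only remaining obstacle is an imbalance between cosets. The argument is a Markov chain decomposition in the style of \cite{JSTV}.

The second step bounds this imbalance. For a uniformly random word, concentration of measure controls all cosets at once, because there are only $e^{o(n)}$ of them (Lemma~\ref{lem:flat}). A channel output is not uniform. However, a code that is decodable close to capacity must spread the noise over many syndromes, and this lets us transfer the estimate (Lemma~\ref{lem:transfer}). The resemblance between outputs of good codes and independent symbols is a known principle; see \cite{PV}.

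\begin{lemma}\label{lem:mix}
For every $\y$ and $j\le\min\{r,m/2\}$, the Gibbs decoder with the nested matrix satisfies
$$
\ln\Tmix(1/n)\le\ln\kappa_j(\y)+2\beta n2^{-j}+O(m).
$$
\end{lemma}

\begin{lemma}\label{lem:flat}
The function $\ln\kappa_j$ is invariant under adding codewords of $\C$. It changes by at most $2\beta$ when one coordinate is flipped. If $\vv$ is uniform on $\F_2^n$ and $a>0$, then
$$
\Pr[\ln\kappa_j(\vv)\ge2\beta an]\le2^{s+1}e^{-2a^2n}.
$$
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $\mathcal B\subseteq\F_2^n$ be a union of cosets of $\C$. Let $\e$ be the noise of $\mathrm{BSC}(q)$, where $0<q<\frac12$. Let $P_e$ be the MAP block error probability of $\C$ on this channel, and let $\gamma=1-H(q)-k/n$. Then
$$
\Pr[\e\in\mathcal B]\le P_e+e^{-2n^{1/3}}+2^{\gamma n}\Bigl(\frac{1-q}{q}\Bigr)^{n^{2/3}}\frac{|\mathcal B|}{2^n}.
$$
\end{lemma}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:mix}}]
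Let $\mu_U$ be $\mu$ conditioned on $U$, and let $f_U$ be the mean of $f$ under $\mu_U$. Then $\Var_\mu f=W+V$, where
$$
W=\sum_U\mu(U)\Var_{\mu_U}f
$$
and $V$ is the variance of $f_U$ under the weights $\mu(U)$.

Each $\mu_U$ is a product of $2^j$ distributions, one for each block. Each factor lives on the hypercube of inner message bits of its block, and its values differ by a factor of at most $e^{\beta\ell}$. By the Efron--Stein inequality \cite{BLM}, the variance under a product distribution is at most the sum of the expected variances over single factors. Applying \eqref{eq:cube} to each factor gives
\begin{equation}\label{eq:W}
W\le e^{\beta\ell}\D(f).
\end{equation}

The cosets form a hypercube indexed by the outer message bits. Consider an edge $\{U,U'\}$, where $U'=U+\g$ for an outer row $\g$. For $\x\sim\mu_U$,
$$
f_U-f_{U'}=\E[f(\x)-f(\x+\g)]+\E[f(\x+\g)-f_{U'}].
$$
By Jensen's inequality,
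\begin{align*}
\mu(U)(f_U-f_{U'})^2
&\le2\sum_{\x\in U}\mu(\x)(f(\x)-f(\x+\g))^2\\
&\quad+2\sum_{\x\in U}\mu(\x)(f(\x+\g)-f_{U'})^2 .
\end{align*}
Since $\wt(\g)=2^{m-r}\le\ell$, we have
$$
\mu(\x)\le e^{\beta\ell}\min\{\mu(\x),\mu(\x+\g)\}.
$$
In particular, the second sum is at most $e^{\beta\ell}\mu(U')\Var_{\mu_{U'}}f$. Now sum over the edges, taking one orientation of each. Every coset lies on at most $k$ edges, so \eqref{eq:cube} yields
$$
V\le2\kappa_j(\y)\,e^{\beta\ell}\bigl(\D(f)+kW\bigr).
$$
Together with \eqref{eq:W}, this gives
$$
\Var_\mu f\le5k\,\kappa_j(\y)\,e^{2\beta\ell}\,\D(f).
$$
The lemma follows from \eqref{eq:dir} and Theorem~\ref{thm:gap}, because $\min\mu\ge2^{-n}e^{-\beta n}$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:flat}}]
Let $F(\vv)=\ln\sum_{\x\in\C_j}e^{-\beta d_H(\x,\vv)}$. When $\vv$ is received, the mass of $\cc+\C_j$ is proportional to $e^{F(\vv+\cc)}$. Hence
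$$
\ln\kappa_j(\vv)=\max_{\cc\in\C}F(\vv+\cc)-\min_{\cc\in\C}F(\vv+\cc).
$$
Flipping one coordinate changes $F$ by at most $\beta$, and the first two claims follow.

For each fixed $\cc$, the word $\vv+\cc$ is uniform. The bounded differences inequality \cite{BLM} gives
$$
\Pr\bigl[\,|F(\vv+\cc)-\E F(\vv)|\ge\beta an\,\bigr]\le2e^{-2a^2n}.
$$
Since $F(\vv+\cc)$ depends on $\cc$ only through $\cc+\C_j$, a union bound over $2^s$ representatives proves the last claim.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:transfer}}]
Choose a minimum-weight leader in each coset of $\C$. Subtracting the leader is a MAP decoder, so $\e$ fails to be a leader with probability exactly $P_e$. By Hoeffding's inequality, $\wt(\e)<qn-n^{2/3}$ has probability at most $e^{-2n^{1/3}}$. Every word of weight at least $qn-n^{2/3}$ has probability at most $2^{-nH(q)}(\frac{1-q}{q})^{n^{2/3}}$. Finally, $\mathcal B$ contains $|\mathcal B|2^{-k}$ leaders, and $2^{-k-nH(q)}=2^{\gamma n-n}$.
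\end{IEEEproof}

We now combine the lemmas. For random outputs we take $j$ logarithmic in $m$.

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:main}}]
Take $j=\lceil\log_2m\rceil$, which is allowed for large $m$ by \eqref{eq:clt}. Put $a=\sqrt{\gamma_m+s/n}$, so that $a=O(\eta_m)$ by \eqref{eq:outer}. By Lemma~\ref{lem:flat}, the set
$$
\mathcal B=\{\vv:\ln\kappa_j(\vv)\ge2\beta an\}
$$
is a union of cosets of $\C$, and
$$
|\mathcal B|/2^n\le2^{s+1}e^{-2\gamma_mn-2s}\le2e^{-2\gamma_mn}.
$$

Define $q\in(0,\frac12)$ by $1-H(q)=k/n+\gamma_m$. Then $q<\delta_m$, and $q$ is bounded away from $0$. Let $\e_q$ and $\e_p$ denote the noise vectors of $\mathrm{BSC}(q)$ and $\mathrm{BSC}(p)$. Every translate $\mathcal B+\vv$ is a union of cosets of $\C$ and has the same size as $\mathcal B$. Since $n^{2/3}=o(\gamma_mn)$, Theorem~\ref{thm:cap} and Lemma~\ref{lem:transfer} give
\begin{equation}\label{eq:miss}
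\max_{\vv}\Pr[\e_q+\vv\in\mathcal B]=o(1).
\end{equation}
By Lemma~\ref{lem:flat}, $\kappa_j(\y)=\kappa_j(\e_p)$. There are two cases.

Case 1: $p\ge q$. We can write $\e_p=\e_q+\e'$, where $\e'$ is independent BSC noise. Conditioning on $\e'$ and using \eqref{eq:miss}, we get $\ln\kappa_j(\y)<2\beta an$ with probability $1-o(1)$.

Case 2: $p<q$. Couple the two vectors monotonically, independently in each coordinate. Then $d_H(\e_p,\e_q)\le(q-p)n+n^{2/3}$ with probability $1-o(1)$. By \eqref{eq:miss} and Lemma~\ref{lem:flat}, with probability $1-o(1)$,
$$
\ln\kappa_j(\y)\le2\beta\bigl(an+(\delta_m-p)n+n^{2/3}\bigr).
$$

In both cases Lemma~\ref{lem:mix} completes the proof, since $n2^{-j}\le n/m$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Corollary~\ref{cor}}]
The rates of consecutive orders differ by at most $1/\sqrt m$. So $\RM(r^*,m)$ has gap to capacity $O(\gamma_m)$, and $\delta_m-p=O(\gamma_m)=O(\eta_m)$. By Theorem~\ref{thm:main}, with probability $1-o(1)$ the law of the decoder after $\exp(O(\eta_mn))$ steps is within $1/n$ of the posterior. A posterior sample is wrong with probability at most $2n^{-2}$, by Theorem~\ref{thm:cap} and \cite[Theorem~7]{LCV}. By linearity, this probability is the same for every transmitted codeword.
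\end{IEEEproof}

At higher noise we can take $j$ of order $\sqrt m$, because the inner code smooths the noise uniformly. This use of Theorem~\ref{thm:sam} is known; see \cite{PB}.

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:worst}}]
Fix $t\in(0,\Delta)$ and take $j=\lfloor t\sqrt m\rfloor$. By \eqref{eq:clt} and the central limit theorem, the rate of $\mathcal A=\RM(r-j,m-j)$ tends to $\Phi(\Phi^{-1}(R)-t)>R_p$. Hence $\mathcal A^\perp$ is an RM code with limiting rate below $1-R_p$, which is the capacity of the BEC with erasure probability $R_p$.

On that channel, MAP decoding errs with probability at least $\frac12$ whenever the output is ambiguous. Theorem~\ref{thm:cap} therefore gives $H(\mathbf X\mid\mathbf Y)\le2/\ell$ for $\mathcal A^\perp$. Since $2^{R_p}-1=1-2p$, Theorem~\ref{thm:sam} shows that
$$
\sum_{\mathbf a\in\mathcal A^\perp\setminus\{\zero\}}(1-2p)^{\wt(\mathbf a)}=o(1).
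$$
For every $\vv\in\F_2^\ell$, Poisson summation gives
\begin{multline*}
\sum_{\x\in\mathcal A}p^{d_H(\x,\vv)}(1-p)^{\ell-d_H(\x,\vv)}\\
=\frac{|\mathcal A|}{2^\ell}\sum_{\mathbf a\in\mathcal A^\perp}(-1)^{\mathbf a\cdot\vv}(1-2p)^{\wt(\mathbf a)}.
\end{multline*}
For large $m$, this quantity varies with $\vv$ by a factor of at most $2$. Each $\mu(U)$ is proportional to a product of $2^j$ such quantities. Thus $\ln\kappa_j(\y)\le2^j=n^{o(1)}$ for every $\y$. Lemma~\ref{lem:mix} gives $\ln\Tmix(1/n)=O(n2^{-t\sqrt m})$, and $t<\Delta$ was arbitrary.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:cold}}
The monomial matrix contains the all-one row $\one$, and no other row changes the constant coefficient $\x(\zero)$. Adding $\one$ replaces $d_H(\x,\y)$ by $n-d_H(\x,\y)$. This move is therefore very unlikely once the state is positively correlated with $\y$. A random start has correlation only of order $\sqrt n$, so we must show that this small advantage persists for exponentially long.

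We do so in two steps. Lemma~\ref{lem:energy} shows that a smoothed probability of adding $\one$ varies little along edges of large weight, and is small on most states of very large weight. Lemma~\ref{lem:path} joins the start to such states by a random path. This is the method of random paths from electrical network theory \cite{LyP}. The path moves toward $\y$ on part of an information set, an idea that goes back to Prange \cite{Prange}.

Put $b=\beta/2$, so that $\cosh b=\Gamma$. For $B\subseteq\F_2^m$ define
$$
\sigma_\x(\z)=(-1)^{\x(\z)+\y(\z)},\qquad S_B(\x)=\sum_{\z\in B}\sigma_\x(\z).
$$
Write $S$ for the sum over all of $\F_2^m$. The weight
$$
w(\x)=2^{-k}e^{bS(\x)}
$$
is proportional to $\mu(\x)$. Let $T=\Gamma^{(1-\epsilon)k}$, let $\tau$ be the first step at which $\one$ is added, and put
$$
h(\x)=\E_\x\bigl[(1+1/T)^{-\tau}\bigr]\in[0,1].
$$
Then $\Pr_\x[\tau\le T]\le e\,h(\x)$. All estimates below are uniform in $\y$ and $\x^*$.

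\begin{lemma}\label{lem:energy}
We have $\sum_{\g\ne\one}\D^w_\g(h)\le\frac12$ and $\sum_\x w(\x)h(\x)^2\le T$.
\end{lemma}

\begin{lemma}\label{lem:path}
For large $m$, there is a set $E\subseteq\{\x\in\C:\x(\zero)\ne\x^*(\zero)\}$ of size $(\frac14+o(1))2^k$ with the following property. There are distinct rows $\g_1,\dots,\g_L\ne\one$, random codewords $\xi_0,\dots,\xi_L$ with laws $\nu_0,\dots,\nu_L$, and an event $\mathcal G\subseteq\{\xi_0\in E\}$ such that:
\begin{enumerate}
\item $\xi_0$ is uniform, and $\xi_t\in\{\xi_{t-1},\xi_{t-1}+\g_t\}$;
\item $\Pr[\mathcal G]=\Pr[\xi_0\in E]-o(1)$;
\item on $\mathcal G$, we have $\nu_t(\xi_t)\le n^{-2}w(\xi_t)$ for $0\le t\le L$, and $\nu_L(\xi_L)\le\Gamma^{-(1-o(1))k}w(\xi_L)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:energy}}]
Let $\phi(\x)=P(\x\to\x+\one)$. Conditioning on the first step gives
\begin{multline*}
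\frac{h(\x)}{T}+\sum_{\g\ne\one}P(\x\to\x+\g)\bigl(h(\x)-h(\x+\g)\bigr)\\
=\phi(\x)(1-h(\x)).
\end{multline*}
Multiply by $w(\x)h(\x)$ and sum over $\x$. Using reversibility, the comparison behind \eqref{eq:dir}, and $h(1-h)\le\frac14$, we obtain
$$
\frac1T\sum_\x w(\x)h(\x)^2+\frac1{2k}\sum_{\g\ne\one}\D^w_\g(h)\le\frac14\sum_\x w(\x)\phi(\x).
$$
Since $S(\x+\one)=-S(\x)$,
$$
w(\x)\phi(\x)\le\tfrac1k\min\{w(\x),w(\x+\one)\}\le2^{-k}/k .
$$
So the right side above is at most $1/(4k)$, and both claims follow.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:path}}]
Let $m_0=\lceil m/4\rceil$ and $Q=\{\z:z_1=\dots=z_{m_0}=1\}$, so that $|Q|\le n^{3/4}$. Let $J$ consist of the last $\lceil\log_2m\rceil$ elements of $[m]$. We list subsets $A_1,\dots,A_L$ of $[m]$ in two batches.

The first batch consists of $L_0=\lceil n^{0.6}\rceil$ distinct sets of size $r-1$ that contain $[m_0]$ and avoid $J$. There are enough such sets, since by \eqref{eq:clt} their number is
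$$
\binom{m-m_0-|J|}{r-1-m_0}=n^{\frac34H(1/3)+o(1)}\ge n^{0.68}.
$$
The second batch consists of all sets of size at most $r-1$ that meet $J$, in order of nondecreasing size. Hence
$$
k\ge L\ge k-\tbinom mr-n/m=(1-o(1))k .
$$
All these sets are nonempty, and $A_t\not\subseteq A_u$ whenever $u<t$.

Let $\g_t$ be the monomial $\prod_{i\in A_t}z_i$. Let $\z^t\in\F_2^m$ be the indicator vector of $A_t$, and put $I_t=\{\z^1,\dots,\z^t\}$. Then $\g_t$ vanishes on $I_{t-1}$, and $\g_t(\z^t)=1$.

Take $\xi_0$ uniform. Given $\xi_{t-1}$, choose $\xi_t=\x$ from $\{\xi_{t-1},\xi_{t-1}+\g_t\}$ with probability $e^{b\sigma_\x(\z^t)}/(2\Gamma)$. Adding $\g_t$ does not change $S_{I_{t-1}}$, so induction gives $\nu_t(\x)=2^{-k}\Gamma^{-t}e^{bS_{I_t}(\x)}$. Equivalently,
\begin{equation}\label{eq:ratio}
\nu_t(\x)/w(\x)=\Gamma^{-t}\exp\bigl(-bS_{I_t^c}(\x)\bigr).
\end{equation}

We claim that under $\nu_t$, any $r$ of the signs $\sigma_\x(\z)$ with $\z\notin I_t$ are independent and unbiased. The law $\nu_t$ is invariant under adding codewords that vanish on $I_t$. So it suffices to find such a codeword with prescribed values at $r$ given points outside $I_t$.

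A polynomial of degree at most $r-1$ can take arbitrary values on the points of weight at most $r-1$. This handles $I_t$ and the given points of weight below $r$. Treat the other given points in order of nondecreasing weight. For such a point $\z$ and each earlier one, pick an index in the support of $\z$ at which the earlier point is zero. Enlarge these indices to an $r$-subset of the support of $\z$. The corresponding monomial equals $1$ at $\z$. It vanishes at the earlier points and at all points of weight below $r$. Adding it if necessary corrects the value at $\z$, which proves the claim.

For $r\ge200$ and any fixed $B\subseteq I_t^c$, the claim gives $\E[S_B(\xi_t)^{200}]=O(|B|^{100})$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr\bigl[\,|S_B(\xi_t)|>n^{0.01}|B|^{1/2}\,\bigr]=O(n^{-2}).
\end{equation}

Now define
$$
E=\{\x\in\C:\x(\zero)\ne\x^*(\zero),\ S_{Q^c}(\x)\ge n^{0.4}\}.
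$$
The bit $\xi_0(\zero)$ is unbiased. Given its value, the other signs are $(r-1)$-wise independent and unbiased. By the method of moments, the conditional law of $S_{Q^c}(\xi_0)/\sqrt n$ tends to the standard normal law. Thus $\Pr[\xi_0\in E]=\frac14+o(1)$.

Let $\mathcal G$ be the event that $\xi_0\in E$ and
\begin{align*}
|S_{Q\setminus I_t}(\xi_t)|&\le n^{0.385}&&\text{for }0\le t\le L_0,\\
|S_{I_t^c}(\xi_t)|&\le n^{0.51}&&\text{for }L_0<t\le L.
\end{align*}
Statement 2) follows from \eqref{eq:tail} and a union bound.

To prove statement 3), first let $t\le L_0$. Then $I_t\subseteq Q$, and $\xi_t$ agrees with $\xi_0$ outside $Q$. On $\mathcal G$ we therefore have $S_{I_t^c}(\xi_t)\ge n^{0.4}-n^{0.385}$, so the ratio \eqref{eq:ratio} is at most $n^{-2}$ for large $m$. For $t>L_0$, the ratio is at most $\Gamma^{-t}e^{bn^{0.51}}$. This is again at most $n^{-2}$, and at $t=L$ it equals $\Gamma^{-(1-o(1))k}$.
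\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:cold}}]
Write $\E[Z;\mathcal G]$ for the expectation of $Z$ times the indicator of $\mathcal G$. By statement 3) of Lemma~\ref{lem:path}, for all $\x$ and $\x'$,
$$
\Pr[\mathcal G,\ \xi_{t-1}=\x,\ \xi_t=\x']\le n^{-2}\min\{w(\x),w(\x')\}.
$$
Hence $\E[(h(\xi_t)-h(\xi_{t-1}))^2;\mathcal G]\le2n^{-2}\D^w_{\g_t}(h)$. The rows $\g_t$ are distinct and differ from $\one$. By Cauchy--Schwarz and Lemma~\ref{lem:energy},
$$
\E\bigl[(h(\xi_0)-h(\xi_L))^2;\mathcal G\bigr]\le Ln^{-2}\le1/n .
$$
The same two lemmas give
$$
\E\bigl[h(\xi_L)^2;\mathcal G\bigr]\le\Gamma^{-(1-o(1))k}\,T=o(1).
$$
With statement 2), these bounds show that $\E[h(\xi_0);\xi_0\in E]=o(1)$.

The decoder's starting state has the same law as $\xi_0$. So the probability that it starts in $E$ and has $\tau\le T$ is $o(1)$. With probability $\frac14-o(1)$, it therefore starts in $E$ and keeps a constant coefficient different from $\x^*(\zero)$ for the first $T$ steps.
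\end{IEEEproof}

\section{Conclusion}
With the nested generator matrix, Gibbs decoding of RM codes achieves the capacity of the BSC in $e^{o(n)}$ steps. With the monomial matrix and a random start, it does not. An exponential lower bound on random outputs therefore cannot hold at capacity for all generator matrices.

Several questions remain. Our running time is larger than that of trellis decoding, and we do not claim that the factor $\eta_m$ is optimal. At a fixed rate below capacity, Corollary~\ref{cor} runs the chain of a larger code. For the chain of the code itself, Theorem~\ref{thm:main} gives only an exponential bound, whose exponent shrinks with the gap to capacity. Finally, Theorem~\ref{thm:cold} concerns a single run. Ruling out restarts would require a failure probability much closer to one.

\end{document}
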